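\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Wn}{W^{\otimes n}}
\newcommand{\Heq}{H_{\rm eq}}
\newcommand{\Hcol}{H_{\rm col}}
\newcommand{\Hrow}{H_{\rm row}}
\allowdisplaybreaks

\begin{document}

\title{Key Rates for Realizing Memoryless Channels by Symmetric-key Encryption, and an Asymptotic Birkhoff--von Neumann Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information-theoretic secrecy of a one-time encryption protocol is determined by its channel from plaintexts to ciphertexts. Iwamoto, Ohta, and Shikata observed that the square channels of error-free protocols are the doubly stochastic matrices. This paper asks how much secret key a prescribed channel requires, and answers the question for memoryless channels. Specifically, let $W$ be any fixed finite channel that some error-free protocol realizes. We give single-letter formulas for the least key rate at which $\Wn$ is realized exactly and without decryption-errors, as $n\to\infty$. They cover the number of keys, the Shannon entropy of the key, and all R\'enyi orders in between, for both deterministic and randomized encryption. In particular, if $W$ is doubly stochastic and $d$ is the largest number of positive entries in a row or column, then $\Wn$ is a convex combination of $n^{O(1)}d^n$ permutation matrices, while $d^n$ are necessary. The least entropy of such a combination, per letter, tends to the largest entropy of a row or column. We also show that, if any fixed error probability in $(0,1)$ is allowed, the least key length per letter tends to $\max_{P_M}H(M|C)$. This value can be less than two bits when the error-free rate is $\log|\cM|$.
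\end{abstract}

\section{Introduction}
\noindent{\bf Background and Related Works.}
Shannon \cite{Shannon} showed that perfect secrecy requires as many keys as plaintexts. Iwamoto, Ohta, and Shikata \cite{IOS} compared ten relaxations of perfect secrecy, ranging from mutual information to composable security. For a protocol without decryption-errors, all ten depend only on the channel $W=P_{C|M}$. To separate some of them, these authors first choose a doubly stochastic matrix and then turn it into a protocol by the Birkhoff--von Neumann theorem \cite[Theorem 3]{IOS}. The permutations in the decomposition serve as keys, and the coefficients as their probabilities. The cost of this step is not determined there. The key-size bounds of \cite{Dodis,IOS} depend on $W$ only through its number of inputs and one security parameter. Optimal key entropies are known for perfect secrecy \cite{HCGU}, and for local differential privacy when the designer may choose the channel \cite{GDCFD}.

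For a prescribed doubly stochastic matrix of order $N$, at most $(N-1)^2+1$ permutations are needed \cite{MR}, and a dimension count shows that almost every matrix needs that many. Finding the minimum is NP-hard \cite{DU}. Each row and each column gives a simple lower bound on the number of permutations and on the entropy of the coefficients (see \cite{Brualdi,Lee}). For a single matrix, these bounds need not be attained.

\medskip
\noindent{\bf Our Contributions.}
We fix a finite channel $W$ that some error-free protocol realizes. We then consider protocols for $n$-letter plaintexts whose channel is exactly $\Wn$. Such a protocol gives the adversary the same view as letter-by-letter encryption with independent keys, but it may use much less key. Our results are as follows.
\begin{enumerate}
\item[(i)] For error-free protocols and each fixed $\alpha\in[0,1)$, we determine the least R\'enyi entropy $H_\alpha(K)$ of the key. The formula is accurate to $O(\log n)$ bits for deterministic encryption and to $O(\log^2 n)$ bits for randomized encryption (Theorem \ref{th:main}).
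\item[(ii)] We determine the least Shannon entropy of the key up to $o(n)$ bits in both cases (Theorem \ref{th:shannon}).
\item[(iii)] It follows that the row and column bounds are asymptotically tight for the Kronecker powers of every doubly stochastic matrix (Corollary \ref{cor:birkhoff}). For a generic matrix, the number of permutations drops from the $((N-1)^2+1)^n$ of the product construction to $n^{O(1)}N^n$.
\item[(iv)] We determine the key length per letter when a fixed decryption-error is allowed (Theorem \ref{th:error}), and show that its gap to the error-free rate is unbounded (Proposition \ref{prop:gap}).
\end{enumerate}
The main contribution is the upper bound in (i). Atypical sequences cannot be discarded there, since every entry of $\Wn$ must be reproduced and every key must be decodable. We round $\Wn$ on finer and finer grids, and use the spectral gap of $W$, which does not deteriorate with $n$, to keep the row and column sums balanced on each grid. The results concern existence, and we make no claim about computational efficiency.

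\medskip
\noindent{\bf Other Works Related.}
If decodability is dropped, realizing a channel by deterministic encryption is the minimum entropy coupling problem for its rows. Li \cite{Li} solved that problem to within two bits, and Compton et al.\ \cite{Compton} gave a sharper guarantee. The latter bound the mass left over at scale $t$ by sums of the form $\sum_i\min(p_i,t)$, and we use the same accounting. Their constructions allow different rows to use the same output under the same key, which a cipher must avoid.

Exact and approximate rates are known to differ in distributed channel synthesis \cite{YT}; see \cite{Yu} for recent progress. In that problem the receiver produces the channel output and need not recover the input. Our formulas involve Arimoto's conditional entropy \cite{Arimoto}, and we use the tilted distributions familiar from guessing \cite{Arikan}. To our knowledge, the rates in Theorems \ref{th:main} and \ref{th:shannon} have not been determined before, even for doubly stochastic matrices. Theorem \ref{th:error} is of a more familiar kind and is included for comparison.

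\medskip
\noindent{\bf Organization.}
Section II defines the model. Section III determines the error-free key rates. Section IV treats decryption-errors and compares the rates, and Section V concludes. The appendices contain the known results we use and several technical proofs.

\medskip
\noindent{\bf Notation.}
All sets are finite, $\log$ has base 2, and $0^0:=0$. For $\alpha\in[0,1)$, the R\'enyi entropy is $H_\alpha(p)=\frac1{1-\alpha}\log\sum_ip_i^\alpha$. Inequalities between matrices are entrywise. A {\it channel} is a row-stochastic matrix with no zero column. Its rows are indexed by plaintexts, so our matrices are the transposes of those in \cite{IOS}. We put $\cX=\cM^n$ and $\cY=\cC^n$, and regard them as disjoint. Constants in asymptotic notation may depend on $W$ and $\alpha$.

\section{Symmetric-key Encryption: Protocol Execution and Key Costs}
We use the one-time model of \cite{IOS}. In a protocol $\pi$, Alice and Bob share a key $K$, independent of the plaintext, which equals $k\in\cK$ with probability $p_k>0$. Given $k$ and a plaintext $m\in\cM$, Alice sends the ciphertext $c\in\cC$ with probability $E_k(m,c)$. Bob estimates $m$ from $k$ and $c$. Let $\delta_\pi$ be his error probability, maximized over $m$.

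\medskip
\begin{definition}
The protocol $\pi$ {\it realizes} the channel $W=\sum_kp_kE_k$. It is {\it error-free} if $\delta_\pi=0$, and {\it deterministic} if every $E_k$ is a $0/1$ matrix.
\end{definition}
\medskip

Bob can achieve $\delta_\pi=0$ if and only if each $E_k$ has at most one positive entry in every column. We call a row-stochastic matrix with this property an {\it encoding matrix}.

Let $s(c)=\sum_mW(m,c)$. We say that $W$ is {\it admissible} if $s(c)\le1$ for all $c$. This is clearly necessary for an error-free realization. It is also sufficient, even for a deterministic one: append rows to make $W$ doubly stochastic and apply the Birkhoff--von Neumann theorem. A ciphertext $c$ is {\it saturated} if $s(c)=1$, and $\cC_0$ denotes the set of saturated ciphertexts. For admissible $W$, the saturated ciphertexts of $\Wn$ form the set $\cY_0:=\cC_0^n$.

\medskip
\begin{definition}[Key Costs]
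For an admissible channel $W$ and $\alpha\in[0,1)$, let $S_\alpha(W)$ be the infimum of $\sum_kp_k^\alpha$ over the error-free protocols that realize $W$. Let $S^{\rm det}_\alpha(W)$ be the infimum over the deterministic ones.
\end{definition}
\medskip

Thus $S_0$ is the least number of keys, and $\frac1{1-\alpha}\log S_\alpha$ is the infimum of $H_\alpha(K)$.

\medskip
\begin{definition}[Channel Parameters]
For $\alpha\in[0,1)$, put
\[
\kappa_\alpha=\max_c\sum_mW(m,c)^\alpha,\qquad
\rho_\alpha=\max_m\sum_{c}W(m,c)^\alpha,\qquad
\rho^*_\alpha=\max_m\sum_{c\in\cC_0}W(m,c)^\alpha .
\]
Put $a_0=\kappa_0$, and for $\alpha\in(0,1)$ put
\[
a_\alpha=\max_{P}\Bigl[\sum_c\Bigl(\sum_m\bigl(P(m)W(m,c)\bigr)^\alpha\Bigr)^{1/\alpha}\Bigr]^\alpha ,
\]
where $P$ ranges over all distributions on $\cM$. Finally, put
\[
\Lambda_\alpha=\max\{a_\alpha,\kappa_\alpha,\rho^*_\alpha\},\qquad
\Lambda^{\rm det}_\alpha=\max\{\kappa_\alpha,\rho_\alpha\}.
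\]
\end{definition}
\medskip

The quantity $\frac1{1-\alpha}\log a_\alpha$ is the largest Arimoto conditional entropy of $M$ given $C$. Since $a_\alpha\ge1$ and $\rho_\alpha\ge1$, both $\Lambda_\alpha$ and $\Lambda^{\rm det}_\alpha$ are at least 1.

\section{Error-free Encryption: Key Rates of Memoryless Channels}
\subsection{Number of Keys and R\'enyi Entropy}

\begin{theorem}\label{th:main}
For every admissible channel $W$ and every $\alpha\in[0,1)$, we have, as $n\to\infty$,
\begin{align*}
\Lambda_\alpha^n&\le S_\alpha(\Wn)\le n^{O(\log n)}\Lambda_\alpha^n,\\
(\Lambda^{\rm det}_\alpha)^n&\le S^{\rm det}_\alpha(\Wn)\le n^{O(1)}(\Lambda^{\rm det}_\alpha)^n .
\end{align*}
\end{theorem}
\medskip

The proof has five steps.
\begin{enumerate}
\item Lemma \ref{lem:lower} gives the lower bounds.
\item Lemma \ref{lem:pack} gives a condition under which a matrix is a sum of encoding matrices.
\item Lemma \ref{lem:rational} replaces $\Wn$ by polynomially many rational channels $V$.
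\item Lemma \ref{lem:grid} approximates each $V$ on a chain of grids.
\item Lemma \ref{lem:increment} shows that the differences of successive approximations satisfy the condition of Lemma \ref{lem:pack}.
\end{enumerate}

\medskip
\begin{lemma}\label{lem:lower}
For all $n\ge1$, we have $S_\alpha(\Wn)\ge\Lambda_\alpha^n$ and $S^{\rm det}_\alpha(\Wn)\ge(\Lambda^{\rm det}_\alpha)^n$.
\end{lemma}
\begin{IEEEproof}
The parameters $\kappa_\alpha,\rho_\alpha,\rho^*_\alpha$ of $\Wn$ are the $n$-th powers of those of $W$. Product distributions show that its parameter $a_\alpha$ is at least the $n$-th power. Hence we may take $n=1$. Fix an error-free realization, and put $S=\sum_kp_k^\alpha$. We repeatedly use the subadditivity of $z\mapsto z^\alpha$.

For fixed $c$, the sets $\{k:E_k(m,c)>0\}$, $m\in\cM$, are disjoint and have probabilities at least $W(m,c)$. Hence $S\ge\kappa_\alpha$.

If $c$ is saturated, the sums of column $c$ in the matrices $E_k$ are at most 1 and have average 1. So this column is a unit vector in every $E_k$. For fixed $m$, the sets $\{k:E_k(m,c)=1\}$, $c\in\cC_0$, are therefore disjoint and have probabilities $W(m,c)$. Hence $S\ge\rho^*_\alpha$. For a deterministic protocol the last argument applies to all $c$, and gives $S\ge\rho_\alpha$.

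Finally, let $\alpha>0$, fix $P$, and put $Q_k(c)=\sum_mP(m)E_k(m,c)$. This sum has at most one positive term. By subadditivity and then Jensen's inequality,
\[
\Bigl(\sum_m\bigl(P(m)W(m,c)\bigr)^\alpha\Bigr)^{1/\alpha}
\le\Bigl(\sum_kp_k^\alpha Q_k(c)^\alpha\Bigr)^{1/\alpha}
\le S^{1/\alpha}\sum_k\frac{p_k^\alpha}{S}\,Q_k(c).
\]
Summing over $c$ gives $a_\alpha\le S$.
\end{IEEEproof}
\medskip

In the next lemma, the columns are of two kinds. Heavy columns are used deterministically, while light columns share the randomized part of each row. The proof is in Appendix C.

\medskip
\begin{lemma}\label{lem:pack}
Let $b$ be a nonnegative $N_1\times N_2$ matrix whose rows all sum to a positive integer $L$, and let $\ell\ge\ln(3N_1N_2L)$. Suppose that the columns are divided into {\it heavy} and {\it light} ones, and put $f(x)=\sum_{y\ {\rm light}}b(x,y)$. Assume that:
\begin{enumerate}
\item[(a)] every heavy column has integer entries and sum at most $L$;
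\item[(b)] every light column $y$ satisfies $\sum_x\lceil b(x,y)\rceil\le L/(32\ell)$;
\item[(c)] $\lceil b(x,y)\rceil\le f(x)/(16\ell^2)$ for every $x$ and every light $y$.
\end{enumerate}
Then $b$ is a sum of $L$ encoding matrices. If there is no light column, they can be taken to be $0/1$ matrices.
\end{lemma}
\medskip

From here to the end of the proof, $n$ is sufficiently large in terms of $W$ and $\alpha$. Let $\omega$ and $\bar\omega$ be the smallest positive entry and the largest entry of $W$. We assume that $\bar\omega<1$, and remove this assumption at the end. Define the grid widths
\[
t_j=\frac1{j!\,n^{2j}}\qquad(0\le j\le n).
\]
Then $t_0=1$, and $t_{j-1}/t_j$ is an integer between $n^2$ and $n^3$. We write $\lfloor z\rfloor_j$ for the largest multiple of $t_j$ not exceeding $z$.

\medskip
\begin{lemma}\label{lem:rational}
The matrix $\Wn$ is a convex combination of $n^{O(1)}$ channels $V$ with the following properties. The entries of $V$ are multiples of $t_n$, its columns in $\cY_0$ sum to 1, and
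\[
(1-O(1/n))\Wn\le V\le(1+O(1/n))\Wn .
\]
\end{lemma}
\begin{IEEEproof}
Consider the polytope of matrices $A$ with $\lfloor n^2W\rfloor\le n^2A\le\lceil n^2W\rceil$ whose rows, and whose columns in $\cC_0$, sum to 1. It contains $W$. By Proposition \ref{prop:tu} and Carath\'eodory's theorem, $W$ is the mean of a random matrix $A$ in this polytope which takes at most $|\cM||\cC|+1$ values and for which $n^2A$ is integral. Each entry of $A$ differs from that of $W$ by at most a fraction $1/(\omega n^2)$ of the latter.

For independent copies $A_1,\dots,A_n$ we have $\Wn=\mathbb E[A_1\otimes\dots\otimes A_n]$. Condition on the multiset $\{A_1,\dots,A_n\}$, which has $n^{O(1)}$ possible values. Each conditional mean $V$ is an average over $n!$ orderings, and has the stated properties.
\end{IEEEproof}
\medskip

We fix one such $V$, and treat the randomized and deterministic cases together.

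\medskip
\noindent{\it Heavy and light columns.}
Choose $\sigma\in(0,1)$ with $s(c)\le1-\sigma$ for all $c\notin\cC_0$, and put
\[
r=\lceil(3\ln n)/\sigma\rceil,\qquad \nu=\omega^r/2,\qquad \Gamma=n^8/\nu=n^{O(1)}.
\]
In the randomized case, call $y\in\cY$ {\it light} if at least $r$ of its letters are unsaturated. In the deterministic case, no column is light. All other columns are {\it heavy}. An entry is called heavy or light according to its column.

We have $\frac12\Wn\le V\le2\Wn$. The columns of $V$ outside $\cY_0$ have sums at most $1-\sigma/2$, and the light columns have sums at most $2(1-\sigma)^r\le2n^{-3}$. Moreover, the light mass $v(x)=\sum_{y\ {\rm light}}V(x,y)$ is either 0 or at least $\nu$. Indeed, suppose that $V(x,y)>0$ for a light $y$, and fix $r$ positions where $y$ is unsaturated. The words that agree with $y$ there are all light, and their total mass under $\Wn(x,\cdot)$ is at least $\omega^r$.

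\medskip
\noindent{\it The scale of an entry.}
Let $h$ be the matrix given by Proposition \ref{prop:dual}. Put $g=V$ on heavy entries and $g=\max(V,h^{\otimes n})$ on light entries. Also put
\[
G=\begin{cases}4(1+n|\cC|)^r\Lambda_\alpha^n&\text{in the randomized case},\\
2(\Lambda_\alpha^{\rm det})^n&\text{in the deterministic case}.\end{cases}
\]
With sums restricted to the support of $V$, we claim that
\begin{equation}\label{eq:g}
\sum_xg(x,y)^\alpha\le G\ \text{ for all }y,\qquad
\sum_yV(x,y)g(x,y)^{\alpha-1}\le G\ \text{ for all }x.
\end{equation}
In the deterministic case the two sums are at most $2\kappa_\alpha^n$ and $2\rho_\alpha^n$. In the randomized case the first is at most $2\kappa_\alpha^n+a_\alpha^n$. In the second, the light entries contribute at most $2a_\alpha^n$, and the heavy entries at most
\[
2\sum_{i<r}\binom ni|\cC|^i(\rho^*_\alpha)^{n-i}\le2(1+n|\cC|)^r\Lambda_\alpha^n .
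\]
This proves (\ref{eq:g}).

Put $\tau_j=Gt_j^{1-\alpha}$, so that $\tau_j\ge t_j$. Put $D_j=V\min(1,t_j/g)$ on the support of $V$, and $D_j=0$ elsewhere. Since $V\le g$, we have $D_j\le t_j$ and
\[
D_j\le t_j^{1-\alpha}Vg^{\alpha-1}\le t_j^{1-\alpha}g^\alpha .
\]
It follows from (\ref{eq:g}) that
\begin{equation}\label{eq:D}
\text{every row sum and every column sum of $D_j$ is at most $\tau_j$.}
\end{equation}
A light entry is {\it active at level $j$} if $g(x,y)\ge t_j$. By (\ref{eq:g}), a light column has at most $\tau_j/t_j$ active entries. Note that $D_j=V$ on inactive light entries, and $D_j=\min(V,t_j)$ on heavy entries.

\medskip
\noindent{\it The weight of a level.}
Let $\eta_j$ be $\Gamma\tau_j$ rounded up to a multiple of $t_j$, so that $\Gamma\tau_j\le\eta_j\le2\Gamma\tau_j$. We have $\eta_0>1/2$. Since $\Gamma G=2^{O(n)}$, we also have $\eta_{n-1}\le1/2$. Let $j_0\in\{1,\dots,n-1\}$ be the least index with $\eta_{j_0}\le1/2$. Now redefine $\eta_{j_0-1}:=1$ and $\eta_n:=0$, and put
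\[
w_j=1-\eta_j,\qquad\theta_j=\eta_j/n,\qquad u_j=w_j-w_{j-1}.
\]
Recall that $n^{2(1-\alpha)}\tau_j\le\tau_{j-1}\le n^3\tau_j$. For $j_0\le j\le n$ we therefore have
\[
\eta_j\le\eta_{j-1}/2,\qquad \Gamma\tau_j\le\eta_{j-1}\le4\Gamma\tau_{j-1},
\]
where the last inequality for $j=j_0$ uses the minimality of $j_0$. Thus $u_j$ is a multiple of $t_j$, and
\begin{equation}\label{eq:u}
\tfrac12\Gamma\tau_j\le u_j\le4n^3\Gamma\tau_j,\qquad 2\theta_j\le\theta_{j-1}\le2u_j/n .
\end{equation}
Let $v_j(x)$ be the sum of the light entries of $V$ in row $x$ that are active at level $j$. For $j\ge j_0$ we have $\tau_j\le1/\Gamma\le\nu/2$. So (\ref{eq:D}) gives
\begin{equation}\label{eq:v}
v_j(x)\ge v(x)-\tau_j\ge\nu/2\qquad\text{if }v(x)>0\text{ and }j\ge j_0 .
\end{equation}

\begin{lemma}\label{lem:grid}
There are nonnegative matrices $B_j$, $j_0-1\le j\le n$, with $B_{j_0-1}=0$ and $B_n=V$, such that:
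\begin{enumerate}
\item[(i)] every row of $B_j$, and every column in $\cY_0$, sums to $w_j$;
\item[(ii)] the heavy entries are multiples of $t_j$ and satisfy $\lfloor(w_j-2\theta_j)V\rfloor_j\le B_j\le(w_j+\theta_j)V$;
\item[(iii)] the light entries active at level $j$ satisfy $(w_j-2\theta_j)V\le B_j\le(w_j+\theta_j)V$, and the other light entries are zero.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The matrix $B_{j_0-1}=0$ has these properties. So does $B_n=V$, because every positive entry of $V$ is at least $t_n$. Let $j_0\le j<n$, and write $w=w_j$ and $\theta=\theta_j$. Note that $0\le w-\theta\le w+\theta\le1$.

Form a network on the vertices $\cX\cup\cY_0\cup\{*\}$, with two kinds of arcs.
\begin{itemize}
\item Each positive heavy entry $(x,y)$ gives an arc $e$ leaving $x$. It ends at $y$ if $y\in\cY_0$, and at $*$ otherwise. Put $V_e=V'_e=V(x,y)$.
\item Each $x$ with $v(x)>0$ gives one arc $e$ from $x$ to $*$, which represents all light entries of the row. Put $V_e=v(x)$ and $V'_e=v_j(x)$.
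\end{itemize}
Give each arc the bounds $l_e=\lfloor(w-\theta)V'_e\rfloor_j$ and $l'_e=\lfloor(w+\theta)V'_e\rfloor_j$.

Obtain $D$ from $D_j$ by adding $t_j$ to one light entry in the support of $V$, in each row with $v(x)>0$. Its row sums, and its column sums in $\cY_0$, are at most $2\tau_j$. Let $D_e$ be the sum of $D$ over the entries represented by $e$. Then
\begin{equation}\label{eq:box}
l_e\le(w-\theta)V_e,\qquad l'_e\ge(w+\theta)V_e-D_e .
\end{equation}

We look for a circulation $\phi$ with $l_e-wV_e\le\phi_e\le l'_e-wV_e$. Take any set of vertices, and let $U$ be that set or its complement, whichever omits $*$. By (\ref{eq:box}), in the notation of Proposition \ref{prop:cut},
\[
\sum_{e\ {\rm leaving}}(l'_e-wV_e)-\sum_{e\ {\rm entering}}(l_e-wV_e)\ \ge\ \theta V(\partial U)-D(\partial U).
\]
That proposition gives
\[
D(\partial U)\le\frac{4\tau_j}\gamma\Wn(\partial U)\le\frac{8\tau_j}\gamma V(\partial U)\le\theta V(\partial U),
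\]
because $\theta\ge\Gamma\tau_j/n$ and $\gamma$ does not depend on $n$. Hence $\phi$ exists by Proposition \ref{prop:hoffman}.

The values $wV_e+\phi_e$ lie in $[l_e,l'_e]$ and sum to $w$ at every vertex other than $*$. All these constraints have data in $t_j\mathbb Z$. By Proposition \ref{prop:tu}, they can also be met by multiples of $t_j$. Use the values on arcs of the first kind as the heavy entries of $B_j$. Distribute the value on each arc of the second kind over the active entries of its row, in proportion to $V$. The factor of proportionality lies between $w-\theta-t_j/v_j(x)$ and $w+\theta$. By (\ref{eq:v}), we have $t_j/v_j(x)\le2\tau_j/\nu\le\theta$, and so (i)--(iii) hold.
\end{IEEEproof}

\medskip
\begin{lemma}\label{lem:increment}
For $j_0\le j\le n$, the matrix $b=(B_j-B_{j-1})/t_j$ satisfies the hypotheses of Lemma \ref{lem:pack} with $L=u_j/t_j$ and $\ell=n^2$.
\end{lemma}
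\begin{IEEEproof}
The rows of $b$ sum to $L$. We have $\Gamma/2\le L\le n^{3n}$, so $\ell$ is large enough. By (\ref{eq:u}),
\[
(w_j-2\theta_j)-(w_{j-1}+\theta_{j-1})\ge u_j/2 .
\]
Thus a heavy entry of $B_{j-1}$ is a multiple of $t_j$ not exceeding $(w_j-2\theta_j)V$, and the heavy entries of $b$ are nonnegative integers. On light entries active at level $j$, we get $b\ge LV/2$. The other light entries are inactive at level $j-1$ as well, so $b=0$ there.

For an upper bound, Lemma \ref{lem:grid} gives $B_{j-1}\ge(w_{j-1}-2\theta_{j-1})V-D_{j-1}$ on all entries. Together with (\ref{eq:u}), this yields
\begin{equation}\label{eq:b}
b\le(1+5/n)LV+D_{j-1}/t_j .
\end{equation}
The column sums of the last term are at most $\tau_{j-1}/t_j$, and (\ref{eq:u}) gives
\[
\tau_j/t_j\le\tau_{j-1}/t_j\le2n^3L/\Gamma\le2n^{-5}L .
\]

We now check (a). The columns in $\cY_0$ sum to $L$. By (\ref{eq:b}), the other heavy columns sum to at most $L[(1+5/n)(1-\sigma/2)+2n^{-5}]\le L$.

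For (b), a light column has at most $\tau_j/t_j$ positive entries. Hence
\[
\sum_x\lceil b(x,y)\rceil\le L(4n^{-3}+4n^{-5})\le L/(32n^2).
\]

For (c), we may assume $f(x)>0$. Then $v(x)>0$, and (\ref{eq:v}) gives $f(x)\ge L\nu/4\ge n^8/8$. By (\ref{eq:b}) and $D_{j-1}\le t_{j-1}$, we have $\lceil b(x,y)\rceil\le4L\bar\omega^n+2n^3$. Therefore
\[
\frac{\lceil b(x,y)\rceil}{f(x)}\le\frac{16\bar\omega^n}\nu+\frac{16}{n^5}\le\frac1{16n^4}.
\]
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
The lower bounds are Lemma \ref{lem:lower}. For the upper bounds, write $V=\sum_{j=j_0}^n(B_j-B_{j-1})$. By Lemmas \ref{lem:pack} and \ref{lem:increment}, $V$ is realized by an error-free protocol which has $u_j/t_j$ keys of probability $t_j$ for each $j$. It is deterministic in the deterministic case. By (\ref{eq:u}),
\[
\sum_kp_k^\alpha=\sum_{j=j_0}^nu_jt_j^{\alpha-1}\le4n^4\Gamma G .
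\]
Lemma \ref{lem:rational} and Proposition \ref{prop:mix}(a) now give both upper bounds when $\bar\omega<1$.

In general, an entry equal to 1 is the only positive entry in its row and column. So, after relabeling, $W$ is the direct sum of an identity matrix and an admissible channel $W'$ with no entry equal to 1. If $W'$ is empty, one key suffices. Otherwise, $\Wn$ is a direct sum of copies of $W'^{\otimes i}$, $0\le i\le n$. The parameters of $W'$ are at most those of $W$, and $\Lambda_\alpha,\Lambda^{\rm det}_\alpha\ge1$. Proposition \ref{prop:mix}(b) completes the proof.
\end{IEEEproof}

\subsection{Shannon Entropy}
Define
\[
\Heq=\max_{P_M}H(M|C),\qquad
\Hcol=\max_{c\in\cC_0}H(W(\cdot,c)),\qquad
\Hrow=\max_mH(W(m,\cdot)).
\]
Let $\Hrow^*$ be the largest entropy of a row whose support lies in $\cC_0$. A maximum over the empty set is taken to be 0.

\medskip
\begin{theorem}\label{th:shannon}
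Let $W$ be an admissible channel. The infimum of $H(K)$ over the error-free protocols that realize $\Wn$ is $nR(W)+o(n)$, and over the deterministic ones it is $nR^{\rm det}(W)+o(n)$, where
\[
R(W)=\max\{\Heq,\Hcol,\Hrow^*\},\qquad R^{\rm det}(W)=\max\{\Hcol,\Hrow\}.
\]
\end{theorem}
\begin{IEEEproof}
First, we prove the lower bounds. Let the plaintext $X$ have i.i.d.\ letters whose distribution attains $\Heq$, and let $Y$ be its ciphertext. Since $X$ is a function of $(K,Y)$, we have $H(K)\ge H(X|Y)=n\Heq$. The proof of Lemma \ref{lem:lower} shows that each saturated column of $\Wn$ is the distribution of a function of $K$. The same holds for each row supported in $\cY_0$, and for every row if the protocol is deterministic. Taking constant words gives the other bounds.

Next, $H(K)\le H_\alpha(K)$ for $\alpha<1$. By Theorem \ref{th:main}, the two rates are at most $\frac1{1-\alpha}\log\Lambda_\alpha$ and $\frac1{1-\alpha}\log\Lambda^{\rm det}_\alpha$. Let $\alpha\uparrow1$. For a nonnegative vector $z$, the quantity $\frac1{1-\alpha}\log\sum_iz_i^\alpha$ tends to $H(z)$ if $\sum_iz_i=1$, and to $-\infty$ if $\sum_iz_i<1$. This accounts for $\Hcol$, $\Hrow$, and $\Hrow^*$. Finally, with $\lambda=(1-\alpha)/\alpha$,
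\[
\frac{\log a_\alpha}{1-\alpha}=\max_{P_M}\frac1\lambda\log\sum_cP_C(c)\,2^{\lambda H_\alpha(P_{M|C=c})}.
\]
The entropies in the exponent lie in $[0,\log|\cM|]$, and $H_\alpha\to H$ uniformly on the simplex by Dini's theorem. So the expression being maximized tends to $H(M|C)$ uniformly in $P_M$, and the maximum tends to $\Heq$.
\end{IEEEproof}
\medskip

A square encoding matrix is a permutation matrix, and every column of a doubly stochastic matrix is saturated. Theorems \ref{th:main} and \ref{th:shannon} therefore give the following asymptotic form of the Birkhoff--von Neumann theorem.

\medskip
\begin{corollary}\label{cor:birkhoff}
Let $W$ be a fixed doubly stochastic matrix, and let $d$ be the largest number of positive entries in a row or column. Consider the representations of $\Wn$ as a convex combination of permutation matrices.
\begin{enumerate}
\item[(i)] The least number of terms is between $d^n$ and $n^{O(1)}d^n$.
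\item[(ii)] The least entropy of the coefficients is $n\max\{\Hrow,\Hcol\}+o(n)$.
\end{enumerate}
\end{corollary}

\medskip
\begin{remark}
If all rows of $W$ are equal, then $R(W)=\log|\cM|$, which is Shannon's value for perfect secrecy. In general, none of the three terms of $R(W)$ can be omitted. For the matrix with rows $(\frac13,\frac13,\frac13)$, $(\frac23,\frac16,\frac16)$, and $(0,\frac12,\frac12)$, only $\Hrow^*$ equals $\log3$. For its transpose, only $\Hcol$ does. If no ciphertext is saturated, then $R(W)=\Heq$.
\end{remark}

\section{Encryption with Decryption-errors}
\subsection{Key Rate}
We now allow Bob to fail, but still require the channel to be exactly $\Wn$.

\medskip
\begin{theorem}\label{th:error}
Let $W$ be an admissible channel, and fix $\delta\in(0,1)$. Among the (possibly randomized) protocols $\pi$ that realize $\Wn$ with $\delta_\pi\le\delta$, the least value of $\log|\cK|$ is $n\Heq+o(n)$. This rate is achieved with a uniform key.
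\end{theorem}
\begin{IEEEproof}
Fix $\epsilon>0$. For the lower bound, take $(X,Y)$ as in the proof of Theorem \ref{th:shannon}, and put $\zeta=2^{-n(\Heq-\epsilon)}$. If $P_{X|Y}(x|y)\le\zeta$, then $P_{XYK}(x,y,k)\le\zeta P_Y(y)$. Weighting by Bob's output distribution and summing over $(x,y,k)$, we obtain
\[
1-\delta\le\Pr\{P_{X|Y}(X|Y)>\zeta\}+|\cK|\zeta=o(1)+|\cK|\zeta .
\]

For the upper bound, fix an integer $q>1/\delta$, and put
\[
L=\lceil2^{n(\Heq+2\epsilon)}\rceil,\qquad \mu=2^{-n(\Heq+3\epsilon/4)} .
\]
Let $x\in\cX$ have empirical distribution $P$, and let $\bar P(m|c)$ be the posterior determined by $P$ and $W$. Call $y$ {\it typical for $x$} if $\Wn(x,y)>0$ and
\[
|\log\Wn(x,y)+nH_P(C|M)|\le\epsilon n/4,\qquad
|\log\bar P^{\otimes n}(x|y)+nH_P(M|C)|\le\epsilon n/4 .
\]
Under $\Wn(x,\cdot)$, both expressions inside the absolute values are centered sums of $n$ independent terms of size $O(\log n)$. By Chebyshev's inequality, the typical $y$ have mass $1-o(1)$, uniformly in $x$. By the second condition, any $y$ is typical for at most $(n+1)^{|\cM|}2^{n(\Heq+\epsilon/4)}$ words $x$.

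Call $x$ {\it wide} if $H_P(C|M)>\Heq+\epsilon$, and {\it narrow} otherwise. The typical entries of a wide row are at most $\mu$. Those of a narrow row are at least $2^{3\epsilon n/4}/L$. Partition $\cY$ into $\cY_1,\dots,\cY_q$ so that every wide row has typical mass at least $(1-1/q)/q$ in every part. A uniformly random partition works with high probability. Indeed, by Hoeffding's inequality, each of these at most $q|\cM|^n$ conditions fails with probability at most $\exp(-1/(2q^4\mu))$.

For $1\le i\le q$, define a matrix $b_i$ with columns $\cY\cup\{\bot_x:x\in\cX\}$ as follows.
\begin{itemize}
\item In a narrow row, put $b_i(x,y)=\lfloor L\Wn(x,y)\rfloor$ for $y\in\cY\setminus\cY_i$.
\item In a wide row, distribute the total $\lfloor(1-1/q)L\rfloor$ over the typical $y\in\cY_i$, in proportion to $\Wn(x,y)$. These entries are at most $qL\Wn(x,y)$.
\item Choose $b_i(x,\bot_x)$ so that row $x$ sums to $L$, and let all other entries be zero.
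\end{itemize}
Declare the columns in $\cY_i$ light and the others heavy. Light entries satisfy $\lceil b_i\rceil\le2qL\mu$, and so a light column satisfies $\sum_x\lceil b_i(x,y)\rceil\le2q(n+1)^{|\cM|}2^{-\epsilon n/2}L$. Heavy columns are integral, and have sums at most $L$ by admissibility. Lemma \ref{lem:pack} with $\ell=n^2$ therefore gives $qL$ encoding matrices in all. Let the key choose one of them uniformly.

Let $A$ be their average, restricted to the columns in $\cY$. By construction, $A\le\Wn$, and every row of $A$ has sum at least $1-1/q-o(1)$. Whenever Alice draws $\bot_x$, she instead sends a word drawn in proportion to $\Wn(x,\cdot)-A(x,\cdot)$. The resulting channel is exactly $\Wn$. Bob errs only if $\bot_x$ was drawn, which has probability at most $1/q+o(1)\le\delta$. Since $\epsilon$ is arbitrary, the theorem follows.
\end{IEEEproof}

\subsection{Non-equivalence}
The error-free rate can be that of the one-time pad even when the channel hides very little.

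\medskip
\begin{proposition}\label{prop:gap}
For every $N\ge2$, there is a doubly stochastic matrix $W$ of order $N$ with $R(W)=\log N$ and $\Heq<2$.
\end{proposition}
\begin{IEEEproof}
Let all entries in the first row and the first column be $1/N$, and let the other diagonal entries be $1-1/N$. The first row gives $R(W)=\log N$. For every $P_M$, we have $\Pr\{C=1\}=1/N$, and any other ciphertext leaves at most two possible plaintexts. Hence $\Heq\le1+(\log N)/N<2$.
\end{IEEEproof}
\medskip

For Shannon entropy, the gap is caused only by saturation. It disappears under an arbitrarily small expansion of the ciphertext. Suppose that the prescribed channel outputs, after every $l$ letters, one extra uniform bit which is independent of the plaintext and of the rest of the ciphertext. The adversary could have generated these bits herself, so they tell her nothing.

\medskip
\begin{corollary}\label{cor:tag}
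For every admissible $W$ and every $l\ge1$, the channel $W_l=W^{\otimes l}\otimes(\frac12\ \ \frac12)$ satisfies $R(W_l)/l=\Heq(W)$.
\end{corollary}
\begin{IEEEproof}
No ciphertext of $W_l$ is saturated, so $R(W_l)=\Heq(W_l)=\Heq(W^{\otimes l})$. This equals $l\Heq(W)$, since $H(M^l|C^l)\le\sum_iH(M_i|C_i)$ with equality for independent letters.
\end{IEEEproof}

\medskip
\begin{remark}
Let $W$ have rows $(\frac12,\frac12,0)$, $(\frac14,\frac14,\frac12)$, and $(\frac14,\frac14,\frac12)$. Every permutation uses an entry $\frac14$, so error-free letter-by-letter encryption with independent keys needs at least 2 bits of key entropy per letter. Error-free block encryption needs $R(W)=1.5$ bits. With decryption-errors or with the extra bits, the rate is $\Heq=\log\frac{1+\sqrt{17}}2\approx1.357$. To compute the last value, concavity and symmetry allow us to take $P_M=(1-p,\frac p2,\frac p2)$. Then $H(M|C)=h_2(p)+2p-h_2(p/2)$, where $h_2$ is the binary entropy, and the maximum is at $p=1-1/\sqrt{17}$.
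\end{remark}

\section{Conclusion}
For every admissible finite channel $W$, we determined the key rate needed to realize $\Wn$ exactly and without decryption-errors, at all R\'enyi orders in $[0,1]$. For square channels, the only asymptotic obstructions are single rows and single columns. With a fixed positive error probability, the key length per letter is the maximal equivocation. We have not determined whether the factor $n^{O(\log n)}$ for randomized encryption can always be made polynomial, and we have not treated R\'enyi orders above 1.

\section*{Appendix A: Known Results}

\begin{proposition}[Hoffman's circulation theorem; see \cite{Schrijver}]\label{prop:hoffman}
Let each arc $e$ of a finite directed multigraph have real bounds $l_e\le l'_e$. A circulation within these bounds exists if and only if, for every set of vertices, the sum of $l_e$ over the entering arcs is at most the sum of $l'_e$ over the leaving arcs.
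\end{proposition}

\medskip
\begin{proposition}[Total unimodularity; see \cite{Schrijver}]\label{prop:tu}
Consider real values on the edges of a bipartite multigraph. Impose integer lower and upper bounds on every edge, and prescribe integer sums at some of the vertices. Then every extreme point of the resulting polytope is integral.
\end{proposition}

\medskip
\begin{proposition}[Dependent rounding \cite{GKPS}]\label{prop:gkps}
Let the edges of a bipartite graph have values $z_e\in[0,1]$. There are random variables $Z_e\in\{0,1\}$ such that:
\begin{enumerate}
\item $\mathbb E[Z_e]=z_e$;
\item at each vertex, the sum of the $Z_e$ is always the floor or the ceiling of the sum of the $z_e$;
\item for every set $T$ of edges at a common vertex and every $\beta\in\{0,1\}$, we have $\Pr\{Z_e=\beta\text{ for all }e\in T\}\le\prod_{e\in T}\Pr\{Z_e=\beta\}$.
\end{enumerate}
\end{proposition}

\section*{Appendix B: Technical Propositions}

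\begin{proposition}\label{prop:mix}
Let $S$ be $S_\alpha$ or $S^{\rm det}_\alpha$, and let $V_0,\dots,V_l$ be admissible channels. Then $S(V)\le\sum_iS(V_i)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $V$ is a convex combination of the $V_i$;
\item[(b)] $V$ is a direct sum of any number of copies of the $V_i$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
For (a), include the index $i$ in the key. For (b), take a protocol for each $V_i$, and represent its key by a partition of $(0,1]$ into half-open intervals. Let the new key be the cell of the common refinement that contains a uniform point. It determines all the old keys, and each summand uses the appropriate one. Every cell lies in an old interval with the same right endpoint. Different cells are assigned different intervals in this way, which gives the inequality.
\end{IEEEproof}

\medskip
\begin{proposition}\label{prop:dual}
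For $\alpha\in[0,1)$, there is a nonnegative matrix $h$ with the same support as $W$ such that, with sums over this support,
\[
\sum_mh(m,c)^\alpha\le a_\alpha\ \text{ for all }c,\qquad
\sum_cW(m,c)h(m,c)^{\alpha-1}\le a_\alpha\ \text{ for all }m .
\]
\end{proposition}
\begin{IEEEproof}
For $\alpha=0$, take the indicator of the support. For $\alpha>0$, put
\[
N_c(P)=\Bigl(\sum_m\bigl(P(m)W(m,c)\bigr)^\alpha\Bigr)^{1/\alpha},\qquad F(P)=\sum_cN_c(P).
\]
Then $F$ is homogeneous of degree 1, and its maximum on the simplex is $a_\alpha^{1/\alpha}$. For $\epsilon\in(0,1)$, let $P$ maximize $F(P)+\epsilon\sum_m\ln P(m)$. This point is interior, so $\partial F/\partial P(m)+\epsilon/P(m)$ does not depend on $m$. By Euler's identity, its value is $F(P)+\epsilon|\cM|$. Hence the matrix $z(m,c)=P(m)W(m,c)/N_c(P)$ satisfies
\[
\sum_mz(m,c)^\alpha=1,\qquad
\sum_cW(m,c)z(m,c)^{\alpha-1}=\frac{\partial F}{\partial P(m)}\le a_\alpha^{1/\alpha}+\epsilon|\cM| .
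\]
These relations keep $z$ bounded, and bounded away from zero on the support of $W$. Take a limit point $z$ as $\epsilon\to0$, and put $h=a_\alpha^{1/\alpha}z$.
\end{IEEEproof}
\medskip

The next proposition rests on the standard fact that a spectral gap is preserved by tensor powers. For $U\subseteq\cX\cup\cY_0$ and a matrix $A$ on $\cX\times\cY$, let $A(\partial U)$ be the sum of $A(x,y)$ over the pairs with exactly one of $x,y$ in $U$.

\medskip
\begin{proposition}\label{prop:cut}
For every admissible $W$, there is $\gamma>0$ such that the following holds for all $n$. Let $D$ be a nonnegative matrix which vanishes outside the support of $\Wn$. Suppose that its row sums, and its column sums in $\cY_0$, are at most $\tau$. Then
\[
D(\partial U)\le\frac{2\tau}\gamma\,\Wn(\partial U)\qquad\text{for all }U\subseteq\cX\cup\cY_0 .
\]
\end{proposition}
\begin{IEEEproof}
Extend each real vector $z$ on $\cX\cup\cY_0$ by zero to $\cY\setminus\cY_0$, and put $Q_A(z)=\sum_{x,y}A(x,y)(z_x-z_y)^2$. Let $W_0$ be the submatrix of $W$ with columns $\cC_0$. Then
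\[
Q_{\Wn}(z)=\|z\|^2-2\,z_{\cX}^{\sf T}W_0^{\otimes n}z_{\cY_0}.
\]
This form is nonnegative, so the singular values of $W_0$ are at most 1. Choose $\gamma\in(0,1]$ such that those different from 1 are at most $1-\gamma$. Their products, the singular values of $W_0^{\otimes n}$, have the same property. Every eigenvalue of the form is 1, or 1 plus or minus such a singular value. Hence every nonzero eigenvalue is at least $\gamma$.

Write the indicator of $U$ as $z'+z''$, where $z'$ is in the kernel of the form and $z''$ is orthogonal to the kernel. Then $z'_x=z'_y$ on the support of $\Wn$. Therefore
\[
D(\partial U)=Q_D(z'')\le2\tau\|z''\|^2\le\frac{2\tau}\gamma Q_{\Wn}(z'')=\frac{2\tau}\gamma\Wn(\partial U).
\]
\end{IEEEproof}

\section*{Appendix C: Proof of Lemma \ref{lem:pack}}
We first assign the heavy columns for each of $L$ keys. We then distribute the light columns among the rows that remain.

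\medskip
\noindent{\it Heavy columns.}
Merge the light columns into one column $*$, whose entries are the integers $f(x)$, and call the resulting matrix $b_L$. For $i=L,L-1,\dots,1$, round $b_i/i$ to a $0/1$ matrix $Z_i$ by Proposition \ref{prop:gkps}, and put $b_{i-1}=b_i-Z_i$.

By induction, $b_i$ is a nonnegative integer matrix with row sums $i$ and heavy column sums at most $i$. Indeed, $Z_i$ vanishes where $b_i$ does, and it has exactly one 1 in each row. It has at most one 1 in each heavy column, and exactly one if that column of $b_i$ sums to $i$. In particular, $\sum_kZ_k=b_L$. If there is no light column, the proof is complete.

Say that row $x$ is {\it free under the key $k$} if $Z_k(x,*)=1$. The set $\cK_x$ of such keys has size $f(x)$. We claim that, for every $k$ and every set $T$ of rows,
\begin{equation}\label{eq:neg}
\Pr\{\text{all }x\in T\text{ are free under }k\}\le\prod_{x\in T}\frac{f(x)}L .
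\end{equation}
Put $\Phi_i=\prod_{x\in T}(b_i(x,*)/i)$. Given $b_k$, the probability in (\ref{eq:neg}) is at most $\Phi_k$ by Proposition \ref{prop:gkps}. So it suffices to show that $\mathbb E[\Phi_{i-1}\mid b_i]\le\Phi_i$ for $i\ge2$. This is clear if $\Phi_i=0$. Otherwise, write
\[
b_{i-1}(x,*)=\bigl(b_i(x,*)-1\bigr)+\bigl(1-Z_i(x,*)\bigr),
\]
where both terms are nonnegative. Expand the product over $T$, and apply Proposition \ref{prop:gkps} with $\beta=0$ to each term. The conditional mean of the product is then at most $\prod_{x\in T}\bigl(b_i(x,*)(1-1/i)\bigr)$, as required.

For light $y$, put $\psi(x,y)=8\ell\lceil b(x,y)\rceil/f(x)$ if $f(x)>0$, and $\psi(x,y)=0$ otherwise. Conditions (b) and (c) give $\sum_x\psi(x,y)f(x)/L\le1/4$ and $2\ell\psi(x,y)\le1$. Let $\Psi_{k,y}$ be the sum of $\psi(x,y)$ over the rows free under $k$. We use the exponential moment bound for negatively correlated variables \cite{PS}. Expanding the product over rows, and using (\ref{eq:neg}) and $e^z-1\le2z$ on $[0,1]$, we get
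\[
\mathbb E\bigl[e^{2\ell\Psi_{k,y}}\bigr]
\le\prod_x\Bigl(1+\bigl(e^{2\ell\psi(x,y)}-1\bigr)\frac{f(x)}L\Bigr)\le e^{\ell}.
\]
Hence $\Pr\{\Psi_{k,y}>1\}\le e^{-\ell}$. Since $LN_2e^{-\ell}<1$, we may fix an outcome with $\Psi_{k,y}\le1$ for all $k$ and all light $y$.

\medskip
\noindent{\it Light columns.}
Split each positive light entry $(x,y)$ into $\lceil b(x,y)\rceil$ {\it pieces} of equal mass. The pieces of row $x$ number at most $L+N_2$. Their masses are at most 1 and sum to $f(x)$. Suppose that $f(x)>0$. By Proposition \ref{prop:tu} and Carath\'eodory's theorem, the vector of masses is a convex combination of the indicators of at most $L+N_2$ sets of $f(x)$ pieces. Fix such a combination for each of these rows.

Independently for each key $k$ and light column $y$, select at most one piece in column $y$ from the rows free under $k$. A piece of row $x$ is selected with probability $8\ell/f(x)$. This is possible because the probabilities sum to $\Psi_{k,y}\le1$. Join $k$ to the selected piece.

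Fix a row $x$ with $f=f(x)>0$, and a set $T$ in its combination. We estimate the probability that $\cK_x$ and $T$ have no perfect matching, following Erd\H os and R\'enyi \cite{ER}. By Hall's theorem, this event requires sets $J\subseteq\cK_x$ and $T'\subseteq T$ with $|J|+|T'|=f+1$ and no edge between them. Let $i=\min(|J|,|T'|)$, and let $n_y$ be the number of pieces of $T'$ in column $y$. The probability of no edge is
\[
\prod_{k\in J}\prod_y\Bigl(1-\frac{8\ell n_y}f\Bigr)\le e^{-8\ell|J||T'|/f}\le e^{-4\ell i}.
\]
For each $i$ there are at most $2f^{2i}$ pairs $(J,T')$, and $f\le e^\ell$. So the matching fails to exist with probability at most $2\sum_{i\ge1}e^{-2\ell i}\le3e^{-2\ell}$. There are at most $2N_1N_2L$ pairs $(x,T)$, so the total failure probability is at most $2e^{-\ell}<1$. Fix an outcome in which all the matchings exist, and fix the matchings.

We now define $E_k$. If row $x$ is not free under $k$, it is the unit vector given by $Z_k$. If it is free, draw $T$ according to the coefficients of its combination, and output the column of the piece of $T$ matched to $k$.

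Under the key $k$, a light column is used only by the row whose piece was selected there. Hence $E_k$ is an encoding matrix. As $k$ ranges over $\cK_x$, each piece of each $T$ is used exactly once, so the total weight given to a piece equals its mass. Therefore $\sum_kE_k=b$, and the lemma is proved.

\begin{thebibliography}{99}
\bibitem{Arikan} E. Ar{\i}kan, ``An inequality on guessing and its application to sequential decoding,'' {\it IEEE Trans. Inf. Theory}, vol. 42, pp. 99--105, 1996.
\bibitem{Arimoto} S. Arimoto, ``Information measures and capacity of order $\alpha$ for discrete memoryless channels,'' in {\it Topics in Information Theory}, North-Holland, 1977, pp. 41--52.
\bibitem{Brualdi} R. A. Brualdi, ``Notes on the Birkhoff algorithm for doubly stochastic matrices,'' {\it Canad. Math. Bull.}, vol. 25, pp. 191--199, 1982.
\bibitem{Compton} S. Compton, D. Katz, B. Qi, K. Greenewald, and M. Kocaoglu, ``Minimum-entropy coupling approximation guarantees beyond the majorization barrier,'' arXiv:2302.11838, 2023.
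\bibitem{Dodis} Y. Dodis, ``Shannon impossibility, revisited,'' in {\it Proc. ICITS}, 2012.
\bibitem{DU} F. Dufoss\'e and B. U\c{c}ar, ``Notes on Birkhoff--von Neumann decomposition of doubly stochastic matrices,'' {\it Linear Algebra Appl.}, vol. 497, pp. 108--115, 2016.
\bibitem{ER} P. Erd\H os and A. R\'enyi, ``On random matrices,'' {\it Publ. Math. Inst. Hungar. Acad. Sci.}, vol. 8, pp. 455--461, 1964.
\bibitem{GKPS} R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, ``Dependent rounding and its applications to approximation algorithms,'' {\it J. ACM}, vol. 53, pp. 324--360, 2006.
\bibitem{GDCFD} A. M. Girgis, D. Data, K. Chaudhuri, C. Fragouli, and S. Diggavi, ``Successive refinement of privacy,'' arXiv:2005.11651, 2020.
\bibitem{HCGU} S.-W. Ho, T. H. Chan, A. Grant, and C. Uduwerelle, ``Error free perfect secrecy systems,'' arXiv:1207.1860, 2012.
\bibitem{IOS} M. Iwamoto, K. Ohta, and J. Shikata, ``Security formalizations and their relationships for encryption and key agreement in information-theoretic cryptography,'' arXiv:1410.1120, 2014.
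\bibitem{Lee} T. T. Lee, ``The mathematical parallels between packet switching and information transmission,'' arXiv preprint, 2006.
\bibitem{Li} C. T. Li, ``Efficient approximate minimum entropy coupling of multiple probability distributions,'' arXiv:2006.07955, 2020.
\bibitem{MR} M. Marcus and R. Ree, ``Diagonals of doubly stochastic matrices,'' {\it Quart. J. Math.}, vol. 10, pp. 296--302, 1959.
\bibitem{PS} A. Panconesi and A. Srinivasan, ``Randomized distributed edge coloring via an extension of the Chernoff--Hoeffding bounds,'' {\it SIAM J. Comput.}, vol. 26, pp. 350--368, 1997.
\bibitem{Schrijver} A. Schrijver, {\it Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{Shannon} C. E. Shannon, ``Communication theory of secrecy systems,'' {\it Bell Syst. Tech. J.}, vol. 28, pp. 656--715, 1949.
\bibitem{Yu} L. Yu, ``Exact common information and exact channel synthesis for correlated discrete sources,'' arXiv:2609.24120, 2026.
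\bibitem{YT} L. Yu and V. Y. F. Tan, ``Exact channel synthesis,'' {\it IEEE Trans. Inf. Theory}, vol. 66, no. 5, 2020.
\end{thebibliography}

\end{document}
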